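# Gap-Free Tightness of SDP for Nonnegative and Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite programming (SDP) relaxation of nonnegative PCA in the spiked Wigner model. Montanari and Richard asked whether it solves the underlying nonconvex problem. The answer is negative without a spike, and to our knowledge the spiked case has remained open. We find the sharp threshold for every nonnegative spike, assuming no gap between its zero and nonzero entries. Above the threshold, the SDP has a unique solution, which has rank one and gives the maximum likelihood estimator. Below it, every solution has vanishing operator norm. The threshold lies between about $1.29$ and $1+1/\sqrt2$, so it always exceeds that of ordinary PCA. Our main tool extends an eigenvalue counting argument of Zurek and Chen to binding nonnegativity constraints: for any matrix, the relaxation is exact once its value exceeds the second eigenvalue. The same approach addresses the rank-one question of Amini and Wainwright for sparse PCA, with a sharp constant when the dimension is polynomially larger than the sample size.

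## 1 Introduction

A principal component is often known in advance to be nonnegative or sparse. Imposing such structure can improve estimation, but it turns an eigenvalue computation into an NP-hard problem. A common remedy is an SDP relaxation. When its solution has rank one, the relaxation both solves the original problem and certifies the answer.

In this paper we ask when this happens in spiked random matrix models. The optimizer differs from the planted vector and has no closed form, which is the situation singled out by Bandeira et al. (2014).

The usual proofs of tightness begin by predicting which constraints are active. This requires every coordinate of the signal to be clearly large or clearly zero. Our goal is to determine tightness without such a gap.

## 2 Problem Setup and Prior Art

Let $S_+=\{x\in\mathbb R^n: x\ge0,\ \|x\|=1\}$. For an unknown $v\in S_+$ and a signal strength $\beta\ge0$, we observe
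$$Y=\beta vv^\top+W. \tag{1}$$
Here $W$ is a GOE matrix. It is symmetric, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. The maximum likelihood estimator $\hat x$ attains
$$\lambda^+(Y)=\max_{x\in S_+}x^\top Yx, \tag{2}$$
and the relaxation is
$$\operatorname{SDP}(Y)=\max\big\{\langle Y,X\rangle:\ X\succeq0,\ \operatorname{Tr}X=1,\ X_{ij}\ge0\ \ \forall i,j\big\}. \tag{3}$$

### 2.1 Algorithms and Prior Results for Nonnegative PCA

Montanari and Richard (2016) computed the limit of $\lambda^+(Y)$ when the empirical distribution of $\sqrt n\,v$ converges. They showed that approximate message passing attains this limit. They also proposed (3), found that it works well in experiments, and asked whether it solves (2). A version of the question appears in Bandeira (2016, Open Problem 9.5).

Bandeira et al. (2022) answered it for $\beta=0$. In that case $\lambda^+(W)\to\sqrt2$ while $\operatorname{SDP}(W)\to2$. Their construction rules out tightness whenever $\lambda^+(Y)$ stays bounded below $2$. We know of no earlier proof of tightness at any constant $\beta$.

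There is an easy sufficient condition: if the top eigenvector of $Y$ is nonnegative, it solves (3). However, its entries fluctuate by order $1/(\beta\sqrt n)$, so this condition calls for all entries of $v$ to be well separated from zero. Even a flat spike needs $\beta$ to grow with $n$.

Zurek and Chen (2024) meet a close relative of (3) in graph clustering. Their *oracle SDP* for a single cluster has a spiked objective, nonnegativity constraints and a trace penalty. They observe that at most one eigenvalue of the objective exceeds the penalty. This forces rank at most one, however close the signal is to the recovery threshold. To apply the observation they drop the nonnegativity constraints, and a leave-one-out argument shows that these do not bind. That step uses a flat spike whose strength exceeds the noise by a factor of order $\sqrt{\log n}$. In (1) with constant $\beta$, the constraints do bind.

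## 3 Our Contributions

We show that the eigenvalue count survives binding constraints, and we use it to answer the question of Montanari and Richard. For $g\sim N(0,I/n)$, define
$$N(t)=\big(\mathbb E\|(tv+g)_+\|^2\big)^{1/2},\qquad \Lambda(\beta)=\max_{0\le m\le1}\big\{2N(\beta m)-\beta m^2\big\}, \tag{4}$$
and
$$\beta_*=\beta_*(v)=\inf_{t>0:\ N(t)>1}\ \frac{t^2}{2N(t)-2}. \tag{5}$$

**Theorem 1.** *For each $\varepsilon\in(0,1/2)$ there are $c,n_0>0$ such that the following holds. Let $n\ge n_0$, $v\in S_+$ and $0\le\beta\le1/\varepsilon$. With probability at least $1-e^{-cn}$,*
$$\big|\operatorname{SDP}(Y)-\max\{2,\Lambda(\beta)\}\big|\le\varepsilon .$$
*Furthermore, on the same event,*

1. *if $\beta\ge\beta_*+\varepsilon$, then (2) has a unique maximizer $\hat x$, the unique solution of (3) is $\hat x\hat x^\top$, and $\langle v,\hat x\rangle^2\ge1/3$;*
2. *if $\beta\le\beta_*-\varepsilon$, then $\operatorname{SDP}(Y)\ge\lambda^+(Y)+\varepsilon/4$, and every solution $X$ of (3) has $\|X\|_{\rm op}\le\varepsilon$. In particular, $v^\top Xv\le\varepsilon$ and $\operatorname{rank}X\ge1/\varepsilon$.*

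The transition is discontinuous. As $\beta$ crosses $\beta_*$, the solution changes from a matrix of diverging rank with vanishing overlap to a rank-one matrix with constant overlap.

**Remark 2.** The threshold is smallest for the flat spike $\mathbf 1/\sqrt n$. There it is a constant larger than $1$, numerically about $1.29$. It is always at most $1+1/\sqrt2$, and it tends to this value if $\|v\|_1=o(\sqrt n)$. Lemma 7 proves these facts. Thus $1+1/\sqrt2$ is the exact threshold for tightness at every spike.

Without the constraints $X_{ij}\ge0$, program (3) is ordinary PCA, whose squared overlap tends to $1-\beta^{-2}$ for $\beta>1$ (Benaych-Georges and Nadakuditi, 2011). For $1<\beta<\beta_*$, adding constraints that the signal satisfies therefore sends $v^\top Xv$ to zero. At $\beta=\beta_*+o(1)$ the theorem gives the value of the SDP but does not decide tightness.

### 3.1 A Deterministic Guarantee

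The positive part of Theorem 1 rests on a statement that involves no randomness. Let $\mathcal C=\{x:Bx\ge0\}\subseteq\mathbb R^n$ be a polyhedral cone with nonempty interior, where $n\ge2$. Write $\lambda^{\mathcal C}(Y)$ for the maximum of $x^\top Yx$ over unit vectors in $\mathcal C$. Write $\operatorname{SDP}_{\mathcal C}(Y)$ for (3) with its last constraint replaced by $BXB^\top\ge0$ entrywise.

**Theorem 3.** *Every symmetric matrix $Y$ satisfies*
$$\lambda^{\mathcal C}(Y)\le\operatorname{SDP}_{\mathcal C}(Y)\le\max\{\lambda^{\mathcal C}(Y),\lambda_2(Y)\}. \tag{6}$$
*Suppose in addition that $Y=\beta vv^\top+W$, where $\beta\ge0$, $\langle v,\cdot\rangle\ge0$ on $\mathcal C$, and $\lambda^{\mathcal C}(Y)>\lambda_1(W)$. Then the maximizer $\hat x$ is unique, and $\hat x\hat x^\top$ is the unique SDP solution.*

For example, (3) is tight for every $v\in S_+$ and every adversarial $W$ with $\|W\|_{\rm op}<\beta/2$.

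The theorem also has a purely algebraic consequence. Recall that $A$ is *copositive* if $x^\top Ax\ge0$ for all $x\ge0$. Applying (6) to $-A$ and dualizing gives the following.

**Corollary 4.** *A copositive matrix with at most one negative eigenvalue is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.*

The Horn matrix (Hall and Newman, 1963) is copositive, has two negative eigenvalues, and admits no such decomposition. Hence $\lambda_2$ cannot be replaced by $\lambda_3$ in (6).

### 3.2 Sparse PCA

In this subsection $p$ is the dimension and $n$ is the sample size. Let $\widehat\Sigma=A^\top A/n$, where the rows of $A\in\mathbb R^{n\times p}$ are independent $N(0,I+\beta vv^\top)$ vectors. The unit vector $v$ has arbitrary signs and a support $T$ of size $k$. The relaxation of d'Aspremont et al. (2007) is
$$\max\Big\{\langle\widehat\Sigma,X\rangle-\rho\sum_{i,j}|X_{ij}|:\ X\succeq0,\ \operatorname{Tr}X=1\Big\}. \tag{7}$$

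Amini and Wainwright (2009) studied flat spikes with $\rho=\beta/(2k)$. They proved support recovery assuming a rank-one solution, which raised the question of when one exists. Lei and Vu (2015) cover $k\lesssim\sqrt{n/\log p}$. For $p\asymp n$ and weak signals, Krauthgamer et al. (2015) show that the $\ell_1$-constrained form of (7) loses rank one at $k\gtrsim\sqrt n$.

**Theorem 5.** *Fix $\beta,\varepsilon>0$. Suppose that $k\le n/\log^2n$, $\|v\|_\infty\le1/\log n$, and*
$$\max_{\|x\|=1}\big\{\beta\langle v,x\rangle^2-\rho\|x\|_1^2\big\}\ge\varepsilon. \tag{8}$$
*Each of the following holds with probability tending to one as $n\to\infty$.*

1. *If $p/n\to\alpha\in(0,\infty)$ and $n\rho^2\ge C(\alpha,\beta,\varepsilon)$, then (7) has a unique solution. It has the form $\hat x\hat x^\top$ with $\operatorname{supp}\hat x\subseteq T$.*
2. *If $\log p/\log n\to\alpha\in(1,\infty)$ and $n\rho^2\ge(2+\varepsilon)\log(p/n)$, the same conclusion holds.*
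3. *If $\log p/\log n\to\alpha\in(1,\infty)$, $n\rho^2\le(2-\varepsilon)\log(p/n)$ and $n\rho/\log n\to\infty$, then no solution has rank one, and none is supported on $T\times T$.*

*In cases 1 and 2, if $|v_i|=k^{-1/2}$ on $T$, then $\operatorname{sign}\hat x=\pm\operatorname{sign}v$.*

Condition (8) says that the penalty does not erase the signal. It places no lower bound on the nonzero entries of $v$.

In the setting of Amini and Wainwright, case 1 gives rank one up to $k=c\sqrt n$, removing the logarithmic factor. Cases 2 and 3 locate the transition at
$$k=\beta\sqrt{\frac{n}{8\log(p/n)}} .$$
We do not determine the sharp constant when $p\asymp n$.

**Notation.** Eigenvalues are listed in decreasing order. The Euclidean norm is $\|x\|$, and $x_+$ is the entrywise positive part. For a matrix, $\|M\|_\infty$ is the largest absolute entry and $M_{IJ}$ is the submatrix with rows $I$ and columns $J$. Entrywise products and powers are written $M\circ M'$ and $M^{\circ m}$.

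## 4 Proof Outline of Main Theorem

The SDP chooses between two candidates. One is $\hat x\hat x^\top$, with value $\lambda^+(Y)$. The other is a high-rank matrix built from eigenvectors at the edge of the noise spectrum, with value nearly $2$. We show that nothing does substantially better, and then find where the two values cross.

**Constructing dual variables.** Treat the trace constraint as a penalty $\lambda>\max\{\lambda^+(Y),\lambda_2(Y)\}$. Then $Y-\lambda I$ has at most one positive eigenvalue. If it has one, the set where its quadratic form is positive consists of two convex cones, and neither meets the orthant. Separating each from the orthant gives vectors $a,b\ge0$. A multiple of $ab^\top+ba^\top$ is a valid multiplier for the constraints $X_{ij}\ge0$. We never need to know which constraints are active.

**Computing the rank-one value.** Gaussian comparison gives $\lambda^+(Y)\le\Lambda(\beta)+o(1)$. For the reverse bound, we interpolate between the quadratic noise $x^\top Wx$ and the linear noise $2\langle g,x\rangle$. The loss along this path is governed by the distance between near-maximizers. If $\Lambda(\beta)>2$, the Lagrange multiplier stays above the noise spectrum throughout. The objective then falls off quadratically from its maximizer, and the loss vanishes.

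**Analyzing solutions below the threshold.** The SDP value is nearly constant for $\beta\le\beta_*$. Since $v^\top Xv$ is a subgradient of the value with respect to $\beta$, it must be small. The top eigenvector of $X$ can be taken nonnegative, so it collects only about $\sqrt2$ from the noise. To reach the value $2$, the solution must give it vanishing weight.

## A Additional Notation

In Appendix D, an event is *overwhelming* if it has probability at least $1-e^{-cn}$ for all large $n$. Constants and $o(1)$ terms there may depend on $\varepsilon$ and $\eta$, but not on $v$ or on $\beta\le1/\varepsilon$. In Appendix E, *with high probability* means with probability tending to one.

The letter $G$ denotes a standard normal variable. We freely use Gaussian concentration, the Sudakov–Fernique inequality, and standard norm bounds for Gaussian matrices (Vershynin, 2018).

## B Additional Discussion of Results and Related Work

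Sagnol (2011) bounds the rank of solutions of packing SDPs by the rank of the objective. Zurek and Chen (2024) use the number of positive eigenvalues instead, and Theorem 3 builds on their version. Jargalsaikhan (2013) reduces strict copositivity of a matrix with one negative eigenvalue to two convex programs. Lemma 6 uses the same two-cone geometry to produce an SDP certificate. Its last step could also be deduced from the S-lemma. Deshpande et al. (2014) study PCA over general cones.

The function $\Lambda$ is a finite-$n$ form of the limit found by Montanari and Richard (2016), and the upper bound in Lemma 8 follows their comparison argument. Lemma 9 replaces their message passing lower bound with an interpolation that is uniform over spikes. Lemma 10 is the construction of Bandeira et al. (2022), included for completeness.

For sparse PCA, thresholded dual matrices appear in Berthet and Rigollet (2013). Deshpande and Montanari (2016) reach $k\asymp\sqrt n$ by covariance thresholding, and d'Orsi et al. (2020) obtain comparable estimation guarantees from an SDP. Theorem 5 concerns the exact rank and support of the solution. Its proof follows the witness construction of Zurek and Chen: solve an oracle problem, count eigenvalues, and project the off-diagonal noise away from the oracle solution.

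## C Proof of the Deterministic Guarantee

**Lemma 6.** *Let $Q$ have one positive and $n-1$ negative eigenvalues, and suppose that $x^\top Qx\le0$ on $\mathcal C$. Then there are linear forms $\ell,\ell'$, nonnegative on $\mathcal C$, and a number $\kappa>0$ such that*
$$\kappa\,x^\top Qx+\ell(x)\ell'(x)\le0\qquad\text{for all }x\in\mathbb R^n. \tag{9}$$

*Proof.* Choose linear coordinates $x=(x_0,\bar x)$ in which $x^\top Qx=x_0^2-\|\bar x\|^2$. The open convex cones $\{x_0>\|\bar x\|\}$ and $\{-x_0>\|\bar x\|\}$ are disjoint from $\mathcal C$. By separation, there are forms $\ell,\ell'\ge0$ on $\mathcal C$ that are negative on the first and second cone, respectively. After scaling,
$$\ell(x)=-x_0+\langle c,\bar x\rangle,\qquad \ell'(x)=x_0+\langle d,\bar x\rangle,\qquad \|c\|,\|d\|\le1 .$$
Set $\kappa=(1+\langle c,d\rangle)/2$. If $\kappa=0$, then $\ell'=-\ell$ and $\mathcal C$ lies in a hyperplane. Hence $\kappa>0$.

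With this choice of $\kappa$, the left side of (9) is affine in $c$ and affine in $d$. It therefore suffices to check the inequality for unit vectors $c,d$. Put $m=(c+d)/2$, $e=(c-d)/2$ and $y=\bar x-x_0e$. Then $m\perp e$ and $\kappa=\|m\|^2=1-\|e\|^2$, so
$$x^\top Qx=\kappa x_0^2-2x_0\langle e,y\rangle-\|y\|^2,\qquad \ell(x)\ell'(x)=\langle m,y\rangle^2-\big(\kappa x_0-\langle e,y\rangle\big)^2 .$$
The left side of (9) equals $\langle m,y\rangle^2-\|m\|^2\|y\|^2-\langle e,y\rangle^2$. This is nonpositive by Cauchy–Schwarz. ∎

*Proof of Theorem 3.* The first inequality in (6) holds because $xx^\top$ is feasible for every unit $x\in\mathcal C$.

For the second, fix $\lambda>\max\{\lambda^{\mathcal C}(Y),\lambda_2(Y)\}$ and a feasible $X$. If $\lambda\ge\lambda_1(Y)$, then $\langle Y,X\rangle\le\lambda$. Otherwise Lemma 6 applies to $Q=Y-\lambda I$. By Farkas' lemma, $\ell(x)=a^\top Bx$ and $\ell'(x)=b^\top Bx$ with $a,b\ge0$. Summing (9) over a rank-one decomposition of $X$ gives
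$$\kappa\big(\langle Y,X\rangle-\lambda\big)\le-a^\top BXB^\top b\le0 .$$
This proves (6).

Now assume the additional hypotheses. The matrix $P=\lambda^{\mathcal C}(Y)I-W$ is positive definite, and we write $\|x\|_P^2=x^\top Px$. Every $x\in\mathcal C$ satisfies $\sqrt\beta\langle v,x\rangle\le\|x\|_P$, with equality at the maximizers. For two maximizers $x,x'$, this gives $\|x\|_P+\|x'\|_P\le\|x+x'\|_P$, which forces $x=x'$.

By Weyl's inequality, $\lambda_2(Y)\le\lambda_1(W)<\lambda^{\mathcal C}(Y)$. Fix a symmetric $H$. By continuity and (6), the relaxation is exact at $Y+tH$ for all small $t>0$. Let $x_t$ be a maximizer for $Y+tH$, and let $X$ be any SDP solution for $Y$. Then
$$\lambda^{\mathcal C}(Y)+t\langle H,X\rangle\le x_t^\top(Y+tH)x_t\le\lambda^{\mathcal C}(Y)+t\,x_t^\top Hx_t .$$
As $t\downarrow0$, compactness and uniqueness give $x_t\to\hat x$. Thus $\langle H,X-\hat x\hat x^\top\rangle\le0$ for every $H$, and so $X=\hat x\hat x^\top$. ∎

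## D Proof of Main Theorem

### D.1 Properties of the Threshold

Extend (4) by setting $N(t,r)=(\mathbb E\|(tv+rg)_+\|^2)^{1/2}$ for $t,r\ge0$. This function is convex, positively homogeneous and $1$-Lipschitz, and it satisfies $N(t,r)\ge r/\sqrt2$. The gradient of $N^2$ is $2$-Lipschitz. Consequently $\nabla N$ is Lipschitz on $\{r\ge1/2\}$, with an absolute constant. Since $N'(t)\le1$, the maximum in (4) is also the maximum over all $m\ge0$.

**Lemma 7.** *The function $\Lambda$ is convex, with $\Lambda(0)=\sqrt2$ and $\Lambda(\beta_*)=2$. Moreover,*
$$1<\beta_*(\mathbf 1/\sqrt n)\le\beta_*(v)\le1+1/\sqrt2,$$
*and $\beta_*(v)\to1+1/\sqrt2$ if $\|v\|_1=o(\sqrt n)$.*

*Proof.* The function $\Lambda$ is a maximum of convex functions. We have $\Lambda(0)=2N(0)=\sqrt2$ and $\Lambda(\beta)\ge2N(\beta)-\beta\ge\beta$. So $\Lambda$ takes the value $2$ exactly once. Substituting $t=\beta m$ shows that $\Lambda(\beta)>2$ if and only if $\beta>\beta_*$.

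Let $\psi(a)=\mathbb E(\sqrt a+G)_+^2$, so that $N(t)^2=\frac1n\sum_i\psi(nt^2v_i^2)$. The derivative $\psi'(a)=\mathbb E(1+G/\sqrt a)_+$ is nonincreasing and at least $1$. Using this and Jensen's inequality,
$$t^2+\tfrac12\le N(t)^2\le\psi(t^2)<1+t^2 .$$
The middle inequality is an equality for the flat spike. The last one gives $\Lambda(1)<2$.

Replacing $N(t)$ by $\sqrt{t^2+1/2}$ in (5), and writing it as $1+y$, gives
$$\beta_*\le\inf_{y>0}\Big(1+\frac y2+\frac1{4y}\Big)=1+\frac1{\sqrt2}.$$
Finally, $N(t)^2\le\mathbb E\|tv+g_+\|^2\le t^2+\frac12+t\|v\|_1/\sqrt n$. If $\|v\|_1=o(\sqrt n)$, then $\Lambda$ converges locally uniformly to the function defined by $N(t)^2=t^2+\frac12$. Its crossing point converges as well. ∎

The secant of $\Lambda$ over $[0,\beta_*]$ has slope at least $(2-\sqrt2)^2>0.34$. By convexity,
$$\frac{\Lambda(\beta)-2}{\beta-\beta_*}\ge0.34\quad(\beta\ne\beta_*),\qquad \frac{\Lambda(\beta)-\sqrt2}{\beta}\ge0.34\quad(\beta\ge\beta_*). \tag{10}$$

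### D.2 Value of the Rank-One Solution

Take $g$ independent of $W$. For $t,a,b\ge0$ with $a^2+b^2\le1$, define
$$H_{t,a,b}(x)=2t\langle v,x\rangle+a\,x^\top Wx+2b\langle g,x\rangle,\qquad M_{t,a,b}=\max_{x\in S_+}H_{t,a,b}(x).$$
Gaussian concentration gives
$$\mathbb P\big(|M_{t,a,b}-\mathbb EM_{t,a,b}|>u\big)\le2e^{-nu^2/8}. \tag{11}$$
The process $x^\top Wx$ has covariance $2\langle x,x'\rangle^2/n$. Hence, for unit vectors,
$$\mathbb E\big(2\langle g,x-x'\rangle\big)^2-\mathbb E\big(x^\top Wx-x'^\top Wx'\big)^2=\frac{\|x-x'\|^4}{n}. \tag{12}$$
Also, since $\langle v,x\rangle\in[0,1]$ on $S_+$,
$$\lambda^+(Y)=\max_{0\le m\le1}\big\{M_{\beta m,1,0}-\beta m^2\big\}. \tag{13}$$

**Lemma 8.** *We have $\mathbb EM_{t,a,b}\le2N(t,\sqrt{a^2+b^2})$ and $\mathbb EM_{t,0,1}\ge2N(t)-o(1)$. For each $\eta>0$, the event $\lambda^+(Y)\le\Lambda(\beta)+\eta$ is overwhelming.*

*Proof.* By (12) and Sudakov–Fernique, $\mathbb EM_{t,a,b}\le\mathbb EM_{t,0,r}$ with $r=\sqrt{a^2+b^2}$. For any $w$ we have $\max_{S_+}\langle w,x\rangle\le\|w_+\|$, with equality if $w$ has a positive entry. This proves the first bound.

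The vector $tv+g$ has no positive entry with probability at most $2^{-n}$, and $M_{t,0,1}\ge-2\|g\|$ always. The Gaussian Poincaré inequality gives $\operatorname{Var}\|(tv+g)_+\|\le1/n$. These facts prove the second bound.

The expression maximized in (13) is $4\beta$-Lipschitz in $m$. Applying the first bound and (11) on a fixed fine grid proves the last claim. ∎

**Lemma 9.** *Fix $\eta>0$. If $\Lambda(\beta)\ge2+\eta$, then the event $\lambda^+(Y)\ge\Lambda(\beta)-\eta$ is overwhelming.*

*Proof.* Let $m$ attain the maximum in (4), and put $t=\beta m$. Since $\Lambda(\beta)>\sqrt2$, we have $t>0$, and stationarity gives $N'(t)=m$. Set $\gamma=\partial_rN(t,1)\le1$. By homogeneity, $N(t)=tm+\gamma$, so
$$\Lambda(\beta)=tm+2\gamma. \tag{14}$$

*The interpolation.* For $s\in[0,1]$, let $H_s=H_{t,\sqrt s,\sqrt{1-s}}$, with maximum $M_s$. Let $\mathcal N\subseteq S_+$ be an $n^{-2}$-net with $\log|\mathcal N|\le3n\log n$. Define
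$$\phi(s)=n^{-2}\,\mathbb E\log\sum_{x\in\mathcal N}e^{n^2H_s(x)} .$$
Then $\phi$ is continuous, and $\phi(s)=\mathbb EM_s+o(1)$ uniformly in $s$.

Let $\pi_s$ be the probability measure on $\mathcal N$ proportional to $e^{n^2H_s}$. Gaussian integration by parts, as in Chatterjee (2005), together with (12) gives
$$\phi'(s)=-\frac n4\,\mathbb E\sum_{x,x'\in\mathcal N}\pi_s(x)\pi_s(x')\|x-x'\|^4\qquad(0<s<1). \tag{15}$$
We will show that, for a small constant $\delta>0$,
$$\phi(s)\ge2N(t)-\delta^2\quad\Longrightarrow\quad|\phi'(s)|\le\frac{C\log^2n}{n}. \tag{16}$$

*Bounding the multiplier.* Fix $s$ satisfying the hypothesis of (16), and let $x^*$ maximize $H_s$ over $S_+$. The KKT conditions give $\lambda\in\mathbb R$ and $\mu\ge0$ with $\langle\mu,x^*\rangle=0$ and
$$tv+\sqrt s\,Wx^*+\sqrt{1-s}\,g=\lambda x^*-\mu. \tag{17}$$
Consider the slightly smaller parameters
$$t'=(1-\delta/2)t,\qquad a'=(1-\delta)\sqrt s,\qquad b'=(1-\delta/2)\sqrt{1-s}.$$
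Taking the inner product of (17) with $x^*$ shows that $H_{t',a',b'}(x^*)=M_s-\delta\lambda$. Hence
$$\delta\lambda\ge M_s-M_{t',a',b'} .$$

We have $\sqrt{a'^2+b'^2}=1-\delta(1+s)/2+O(\delta^2)$. By Lemma 8 and the Lipschitz bound on $\nabla N$,
$$\mathbb EM_{t',a',b'}\le2N(t)-\delta\big[tm+(1+s)\gamma\big]+C\delta^2 .$$
Our hypothesis gives $\mathbb EM_s\ge2N(t)-2\delta^2$ for large $n$. Apply (11) with $u=\delta^2$ to both maxima, and use (14). On an overwhelming event,
$$\lambda\ge\Lambda(\beta)-(1-s)\gamma-C\delta\ge1+s+\eta-C\delta\ge2\sqrt s+\eta-C\delta ,$$
where $C$ depends only on $\varepsilon$. We may include $\|W\|_{\rm op}\le2+\delta$ and $\|g\|\le2$ in this event. For $\delta$ small enough, we obtain $\lambda-\sqrt s\,\lambda_1(W)\ge\eta/2$.

*Quadratic growth.* For $x\in S_+$ and $d=x-x^*$, we have $2\langle x^*,d\rangle=-\|d\|^2$. So (17) yields
$$H_s(x)-M_s=-\lambda\|d\|^2-2\langle\mu,x\rangle+\sqrt s\,d^\top Wd\le-\frac\eta2\|d\|^2 .$$
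On the same event, $\max_{\mathcal N}H_s\ge M_s-Cn^{-2}$. The points of $\mathcal N$ with $H_s\le M_s-5\log n/n$ therefore have total $\pi_s$-mass at most $n^{-n}$. Every other point satisfies $\|x-x^*\|^2\le10\log n/(\eta n)$.

Outside the event we use $\|x-x'\|^4\le16$. Substituting these bounds in (15) proves (16).

*Conclusion.* The function $\phi$ is nonincreasing, and $\phi(0)\ge2N(t)-o(1)$ by Lemma 8. Let $s_0$ be the largest $s$ with $\phi(s)\ge2N(t)-\delta^2$. By (16), $\phi(s_0)\ge2N(t)-o(1)$, so continuity forces $s_0=1$. Thus $\mathbb EM_{t,1,0}\ge2N(t)-o(1)$. The lemma follows from (11) and (13). ∎

### D.3 Value of the High-Rank Solution

**Lemma 10** (Bandeira et al., 2022). *For each $\eta>0$, the event $\operatorname{SDP}(W)\ge2-\eta$ is overwhelming.*

*Proof.* Let $P$ project onto the top $r=\lceil\delta n\rceil$ eigenvectors of $W$. Its range is uniformly distributed. So for a fixed unit vector $u$, the event $|u^\top Pu-r/n|\le\delta^2$ is overwhelming. Taking $u=(e_i\pm e_j)/\sqrt2$ and a union bound gives $|P_{ij}|\le\delta^2$ for all $i\ne j$.

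The matrix $X=(1-\delta)P/r+\delta\mathbf 1\mathbf 1^\top/n$ is then feasible, with
$$\langle W,X\rangle\ge(1-\delta)\lambda_r(W)-\delta\|W\|_{\rm op}.$$
For small $\delta$, the semicircle law and concentration of eigenvalues make this at least $2-\eta$. ∎

### D.4 Completing the Proof

Set $\eta=\varepsilon^2/100$. We work on the overwhelming event where:

- $\lambda_1(W)\le2+\eta$ and $\operatorname{SDP}(W)\ge2-\eta$;
- the bound of Lemma 8 holds at the signal strengths $0$, $\beta$ and $\beta_*$;
- the bound of Lemma 9 holds at $\beta$, if its hypothesis is met.

By (6) and Weyl's inequality, $\operatorname{SDP}(Y)\le\max\{2,\Lambda(\beta)\}+\eta$. Also $\operatorname{SDP}(Y)\ge\max\{\operatorname{SDP}(W),\lambda^+(Y)\}$, which is at least $\max\{2,\Lambda(\beta)\}-2\eta$. This proves the value formula.

*Case 1.* By (10), $\Lambda(\beta)\ge2+\varepsilon/3$. Hence $\lambda^+(Y)\ge\Lambda(\beta)-\eta>\lambda_1(W)$, and Theorem 3 gives both uniqueness statements. Moreover,
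$$\beta\langle v,\hat x\rangle^2\ge\lambda^+(Y)-\lambda^+(W)\ge\Lambda(\beta)-\sqrt2-2\eta .$$
Since $\beta>1$, inequality (10) gives $\langle v,\hat x\rangle^2\ge0.34-2\eta\ge1/3$.

*Case 2.* By (10), $\lambda^+(Y)\le2-\varepsilon/3+\eta$, which gives the stated gap. Let $X$ be any solution. Evaluating it at signal strength $\beta_*$ gives
$$2-\eta+\varepsilon\,v^\top Xv\le\operatorname{SDP}(\beta_*vv^\top+W)\le2+\eta ,$$
so $v^\top Xv\le2\eta/\varepsilon$.

Let $\alpha=\|X\|_{\rm op}$. By Perron–Frobenius, $X$ has a top eigenvector $u\in S_+$. The matrix $X-\alpha uu^\top$ is positive semidefinite with trace $1-\alpha$. Therefore
$$2-\eta\le\beta\,v^\top Xv+\alpha(\sqrt2+\eta)+(1-\alpha)(2+\eta).$$
Since $\beta<2$, we get $\alpha\le(2\eta+4\eta/\varepsilon)/(2-\sqrt2)\le\varepsilon$. ∎

## E Proofs for Sparse PCA

Write $A=Z+\sqrt\beta\,uv^\top$, where $Z\in\mathbb R^{n\times p}$ and $u\in\mathbb R^n$ have independent standard normal entries. Let $Z_j$ and $A_j$ denote columns. Put $S=Z^\top Z/n$ and $\tau=\rho\sqrt n$.

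For a level $\sigma\ge1$, let $f$ be the odd function with $f'(s)=\min\{(|s|-\sigma)_+,1\}$. It is $1$-Lipschitz and vanishes on $[-\sigma,\sigma]$. It also satisfies $|s-f(s)|\le\sigma+\frac12$ everywhere, and $|f(s)|\ge\frac12$ for $|s|\ge\sigma+1$. Define
$$K_{ij}=\frac{f(\sqrt n\,S_{ij})}{\sqrt n}\ \ (i\ne j),\qquad K_{ii}=0,\qquad q=e^{-\sigma^2/2},\qquad D=\frac{pq}{n}.$$

### E.1 Concentration Inequalities

Fan and Montanari (2019) prove the following for any fixed odd $C^1$ function $f$ with bounded derivative. Suppose $p/n\to\alpha\in(0,\infty)$, and put $a=\mathbb E[Gf(G)]$ and $\nu=\mathbb Ef(G)^2$. Then $\|K\|_{\rm op}$ converges almost surely to the radius of the support of
$$a(\mu_{{\rm MP},\alpha}-1)\boxplus\sqrt{\alpha(\nu-a^2)}\,\mu_{\rm sc},$$
a free convolution of Marchenko–Pastur and semicircle laws. In particular,
$$\limsup\|K\|_{\rm op}\le C(\alpha)\sqrt{\mathbb Ef(G)^2}. \tag{18}$$

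For larger $p$ we need a bound with the correct exponent. In the next lemma, $\lesssim$ hides a fixed power of $\log n$.

**Lemma 11.** *Suppose $\log p/\log n\to\alpha\in(1,\infty)$ and $n^{-1/4}\le D\le n^{1/4}$. Let $c=\mathbb Ef'(G)\in[0,2q]$. With high probability,*
$$\|K-c(S-\operatorname{diag}S)\|_{\rm op}\lesssim\sqrt D .$$

*Proof.* Let $h(s)=f(s)-cs$. Let $H$ have zero diagonal and off-diagonal entries $h(\sqrt nS_{ij})$. We must show that $\|H\|_{\rm op}\lesssim\sqrt{pq}$.

Bisect $[p]$ recursively. This writes $H$ as a sum of $\lceil\log_2p\rceil$ block-diagonal matrices. Each block is formed from $H_{IJ}$ and its transpose, for two disjoint sets $I,J$. There are fewer than $p$ such pairs, and it suffices to bound every $\|H_{IJ}\|_{\rm op}$.

Put $r_j=\|Z_j\|/\sqrt n$ and $R_{jl}=\langle Z_j,Z_l\rangle/(\|Z_j\|\|Z_l\|)$. With high probability,
$$|r_j-1|\le C\sqrt{\log n/n},\qquad |R_{jl}|\le C\sqrt{\log n/n}\qquad\text{for all }j\ne l. \tag{19}$$
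Since $\sigma^2=O(\log n)$, these $r_j$ satisfy $\mathbb Eh(r_jG)^2\lesssim q$.

Given $Z_i$, the entries in row $i$ of $H$ are independent. Under (19) they are at most $C\sqrt{\log n}$ in absolute value. Apply Bernstein's inequality to their truncated squares. With high probability, every row of $H$ has squared norm at most a deterministic $L\lesssim pq$.

Now fix $I,J$ and condition on columns $(Z_j)_{j\in J}$ satisfying (19). The rows of $H_{IJ}$ are independent. Let $c_m(r)$ be the $m$th normalized Hermite coefficient of $h(r\,\cdot)$, and put $\Delta_m=\operatorname{diag}(c_m(r_j))_{j\in J}$. Restricting $R$ to $J$, the second moment matrix of a row is
$$\Gamma=\sum_{m\text{ odd}}\Delta_mR^{\circ m}\Delta_m .$$
For each fixed $m$, Gershgorin's theorem gives $\|R^{\circ m}\|_{\rm op}\lesssim1+pn^{-m/2}$. Fix an integer $m_0>2\alpha+1$. We bound three groups of terms.

- For $m=1$, we have $c_1(r)=r\,\mathbb E[f'(rG)-f'(G)]$. The function $f'$ is $1$-Lipschitz and vanishes on $[-\sigma,\sigma]$, so $|c_1(r_j)|\lesssim q/\sqrt n$.
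- For $3\le m<m_0$, only $f$ contributes to $c_m$. Gaussian tail bounds give $|c_m(r_j)|\lesssim q$.
- The terms with $m\ge m_0$ sum to $R^{\circ m_0}\circ\Gamma'$, where $\Gamma'\succeq0$ and $\Gamma'_{jj}\le\mathbb Eh(r_jG)^2$. By Schur's inequality, this has norm at most $\|R^{\circ m_0}\|_{\rm op}\max_j\Gamma'_{jj}\lesssim q$.

Together these give
$$\|\Gamma\|_{\rm op}\lesssim q+q^2pn^{-3/2}=q(1+D/\sqrt n)\lesssim q .$$

Replace by zero any row of $H_{IJ}$ whose squared norm exceeds $L$. By the matrix Chernoff inequality (Tropp, 2012), the resulting matrix has squared norm at most $C(p\|\Gamma\|_{\rm op}+L\log p)\lesssim pq$, except with probability $p^{-2}$. With high probability no row was replaced. A union bound over the pairs $I,J$ completes the proof. ∎

### E.2 Oracle Solution

Assume case 1 or 2 of Theorem 5, and regard $v$ as a vector on $T$. Let $E=\widehat\Sigma_{TT}-I-\beta vv^\top$. The bound on $\|v\|_\infty$ forces $k\ge\log^2n$. So with high probability,
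$$\|E\|_{\rm op}\le C\sqrt{k/n}\le C/\log n .$$

Let $x$ maximize $y^\top\widehat\Sigma_{TT}y-\rho\|y\|_1^2$ over unit vectors $y\in\mathbb R^T$, with value $\lambda$. It depends only on $A_T$. The maximum in (8) is attained on $T$, so $\lambda\ge1+\varepsilon-o(1)$.

Stationarity gives a vector $z$ with $\|z\|_\infty\le1$ and $\langle z,x\rangle=\|x\|_1$ such that
$$(\widehat\Sigma_{TT}-\rho zz^\top)x=\lambda x. \tag{20}$$
The second eigenvalue of this matrix is at most $\lambda_2(\widehat\Sigma_{TT})\le1+o(1)$. Hence $\lambda$ is its top eigenvalue, and all its other eigenvalues are at most $1+o(1)$.

Finally, $z_i=\operatorname{sign}x_i$ whenever $x_i\ne0$. So (20) gives $(\lambda-1)|x_i|\le\beta|v_i|+\|E\|_{\rm op}$, and therefore
$$\|x\|_\infty\le C/\log n. \tag{21}$$

### E.3 Full SDP Solution

In case 1, let $\sigma$ be a large constant, and require $\tau\ge\sigma+1$. In case 2, choose $\sigma$ so that $D=n^{-\delta}$. Here $\delta\in(0,1/4)$ is small enough that $\tau\ge\sigma+1$ for large $n$.

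Let $F=f(\sqrt n\,\widehat\Sigma_{T^cT})/\sqrt n$, applied entrywise. Define a symmetric matrix $M$ by
$$M_{TT}=\widehat\Sigma_{TT}-\rho zz^\top,\qquad M_{T^cT}=F(I-xx^\top),\qquad M_{T^cT^c}=(K+\operatorname{diag}S)_{T^cT^c}.$$
Extending $x$ by zeros, we have $Mx=\lambda x$.

To bound $F$, we condition on $u$ and $Z_T$. With high probability $\|A_T\|_{\rm op}\le C\sqrt n$, and $\|u\|^2$, $\|Z_i\|^2$ and $\|A_i\|^2$ are at most $n(1+C/\log n)$ for all $i\in T$.

**Entrywise feasibility.** For $j\notin T$, the entry $(Fx)_j$ is an odd function of $Z_j$ with Lipschitz constant at most $\|A_T\|_{\rm op}/n$. Thus $\|Fx\|_\infty\le C\sqrt{\log n/n}$ with high probability. By (21), $\|Fxx^\top\|_\infty=o(n^{-1/2})$.

Outside $T\times T$, the entries of $\widehat\Sigma-M$ are therefore at most $(\sigma+1)/\sqrt n$ in absolute value. On $T\times T$ they are at most $\rho$. Hence $\|\widehat\Sigma-M\|_\infty\le\rho$.

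**Spectral feasibility.** For $j\notin T$, put $\xi_j=\langle Z_j,u\rangle/\sqrt n$. For $i\in T$, let $\mathcal E_{ij}$ be the event that $|\langle Z_j,A_i\rangle|$ or $|\langle Z_j,Z_i\rangle|$ exceeds $\sigma\sqrt n$. Then
$$(F_{ji}-K_{ji})^2\le\frac{\beta v_i^2}{n}\,\xi_j^2\,\mathbf 1_{\mathcal E_{ij}}.$$
Since $\sigma^2=O(\log n)$, Gaussian tail bounds give
$$\mathbb E\big[\xi_j^2\mathbf 1_{\mathcal E_{ij}}\big]\le\sigma^2\,\mathbb P(\mathcal E_{ij})+\mathbb E\big[\xi_j^2\mathbf 1_{\{|\xi_j|>\sigma\}}\big]\le C\sigma^2q .$$
So $\|F-K_{T^cT}\|_{\rm F}^2$ has conditional mean at most $C\sigma^2D$.

In case 2, this mean tends to zero. Lemma 11 and $\|S\|_{\rm op}\le Cp/n$ also give $\|K\|_{\rm op}\to0$.

In case 1, the rows contribute independently, each at most $\beta\xi_j^2/n$. The conditional variance is thus $O(p/n^2)=o(1)$. Both the mean and the bound (18) can be made arbitrarily small by increasing $\sigma$.

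In either case, $\|K\|_{\rm op}+\|F\|_{\rm op}\le\varepsilon/2$ with high probability. Also $\max_jS_{jj}\le1+o(1)$. By Section E.2, the eigenvalues of $M$ on $x^\perp$ are at most $1+\varepsilon/2+o(1)<\lambda$.

**Optimality.** Every feasible $X$ satisfies
$$\langle\widehat\Sigma,X\rangle-\rho\sum_{i,j}|X_{ij}|\le\langle M,X\rangle\le\lambda .$$
The second inequality is strict unless $X=xx^\top$, and $xx^\top$ has objective value $\lambda$. This proves cases 1 and 2.

**Signs for flat spikes.** Here $\|y\|_1^2\ge k\langle v,y\rangle^2$ for every $y$, so (8) gives $\beta-\rho k\ge\varepsilon$. In particular $k\le\beta\sqrt n/\tau$, and so $\|E\|_{\rm op}\le C/(\tau\sqrt k)$.

Let $x'$ be the top eigenvector of
$$\widehat\Sigma_{TT}-\rho k\,vv^\top=I+(\beta-\rho k)vv^\top+E .$$
For large $\tau$, the Davis–Kahan theorem gives $\|x'-v\|<k^{-1/2}$ after a choice of sign. Thus $x'$ has the signs of $v$, and $\|x'\|_1^2=k\langle v,x'\rangle^2$. It follows that $x'$ maximizes the oracle objective. By uniqueness, $x=\pm x'$.

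### E.4 Failure Below the Threshold

Assume case 3. Choose $\sigma$ so that $D=n^\delta$, with $\delta\in(0,1/4)$ small enough that $\sigma\ge\max\{\tau,1\}$ for large $n$.

Since $c\ge0$ and $S\succeq0$, Lemma 11 gives $K\succeq-\kappa I$ with $\kappa=n^{\delta/2+o(1)}$. Consider the matrix supported on $T^c\times T^c$ and given there by
$$X=\frac{I+K_{T^cT^c}/\kappa}{p-k}.$$
It is feasible, and its objective value is at least
$$-\rho+\frac1{(p-k)\kappa}\sum_{i\ne j\in T^c}\big(|S_{ij}|-\rho\big)|K_{ij}| .$$
Every summand is nonnegative. It is at least $1/(2n)$ when $\sqrt n|S_{ij}|\ge\sigma+1$.

Given $Z_i$ with $r_i$ as in (19), the number of such $j$ is binomial with mean $pq\,n^{-o(1)}=n^{1+\delta-o(1)}$. By Chernoff's inequality, with high probability every row attains half of its mean. The optimal value of (7) is therefore at least $n^{\delta/2-o(1)}$.

On the other hand, a feasible matrix supported on $T\times T$ has value at most $\|\widehat\Sigma_{TT}\|_{\rm op}=O(1)$.

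For rank-one matrices, let $s=\lfloor n/\log p\rfloor$. By a union bound, with high probability every $s$ columns of $Z$ form a matrix of norm at most $C\sqrt n$. Splitting a unit vector $y$ into blocks of $s$ coordinates, in decreasing order of magnitude, gives
$$\|Zy\|\le C\sqrt n\,\big(1+\|y\|_1/\sqrt s\big).$$
Hence $y^\top\widehat\Sigma y\le C+C\|y\|_1^2\log p/n$. Since $n\rho/\log n\to\infty$, every $yy^\top$ has value $O(1)$.

Neither kind of matrix is optimal, which completes the proof of Theorem 5. ∎
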